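# Perfect ContinuousNets: Runge–Kutta Models That Are Exact at Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural ODE trained through a Runge–Kutta scheme of order $p$, on data spaced by $\Delta t$, is expected to carry a bias of order $\Delta t^p$. The convergence test of Krishnapriyan, Queiruga, Erichson and Mahoney exposes this bias by plotting the prediction error against the inference step size. We ask whether the plot can be identically zero. It can. After a fixed polynomial encoding, every smooth flow on a compact set without equilibria is reproduced exactly, for all step sizes at once, by RK4 applied to a single smooth autonomous vector field. The same holds for every explicit $p$-stage scheme of order $p\ge2$ and for the Dormand–Prince scheme, but not for forward Euler. For small steps along orbits with nonzero torsion, Midpoint and RK4 need no encoder. More generally, every small smooth error curve that approaches its limit at the classical rate is the convergence plot of some model.

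## Introduction

Physical systems are often described by an equation $\dot x=F(x)$, $x\in\mathbb R^m$, whose flow $\varphi_t$ is observed only at discrete times. An ODE-Net [1] replaces $F$ by a trainable field $G$. Training asks that one step $\Psi^G_{\Delta t}$ of a numerical integrator send each observation to the next.

Such a model can overfit to its integrator [2, 3]. Krishnapriyan et al. [4] detect this by measuring the error $\mathrm{Error}(h)$ of the trained model at other step sizes $h$. They call the model a ContinuousNet if the limit as $h\to0$ is not much larger than $\mathrm{Error}(\Delta t)$. For a scalar linear model, they show that an exact fit at $\Delta t$ leaves an error of order $\Delta t^p$ in the limit, and they recommend raising $p$.

Later theory supports this picture. When the loss is small on a full neighborhood, an analytic model is close to an inverse modified equation, which differs from $F$ at order $\Delta t^p$ [5]. Even the sign of the learned damping can be wrong [6]. Fields that make a scheme exact have been constructed as formal series [7], and in closed form for the implicit midpoint rule [8], but they depend on the step size. Exact difference schemes [9] adapt the scheme to the equation instead.

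Exactness of a fixed scheme for all step sizes is known for special equations. The closest work is that of Rivertz [10], who classified the equations $y'=f(x,y)$ that the improved Euler method solves exactly from every initial condition. In machine learning, solver cost has been reduced by making trajectories nearly polynomial [11] and by adding state variables [12]. None of these results gives one field that is exact at all step sizes on prescribed dynamics.

We ask whether the conflict between fitting the data and converging to it is unavoidable. We allow an *encoder*, as the fluid example of [4] does. Here this means a smooth map $X:\mathbb R^m\to\mathbb R^N$ whose first $m$ components are $x$, so that decoding is a projection.

**Definition 1 (Perfect ContinuousNet).** A field $G$ on $\mathbb R^N$ is *perfect* on a set $K\subset\mathbb R^m$, up to step $H\in(0,\infty]$, if
$$\Psi^G_h(X(x))=X(\varphi_h(x))\qquad\text{for all }x\in K,\ 0\le h<H .$$

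On trajectories in $K$, a perfect model has zero training loss for every $\Delta t<H$, and $\mathrm{Error}(h)=0$ for every $h<H$. The field is never told the value of $h$. We show that perfect models exist in great generality, describe the convergence plots that can occur, and identify obstructions.

## Results and Discussion

We start with a closed-form example and then describe the general results. Precise statements are in Methods.

### Example: A Harmonic Oscillator with a Clock

Consider the trajectory $x(t)=(\cos t,\sin t,t)$. Let $S(r)=\sin\sqrt r/\sqrt r$, which is an entire function, and set
$$G(x)=\big(-S(x_1^2+x_2^2-1)\sin x_3,\ \ S(x_1^2+x_2^2-1)\cos x_3,\ \ 1\big).$$
Take one explicit Midpoint step of size $h=2\tau$ from $x(t)$. The internal stage is
$$Y=(\cos t-\tau\sin t,\ \sin t+\tau\cos t,\ t+\tau),$$
where the argument of $S$ equals $\tau^2$. Therefore
$$x(t)+hG(Y)=\big(\cos t-2\sin\tau\sin(t+\tau),\ \sin t+2\sin\tau\cos(t+\tau),\ t+h\big)=x(t+h).$$
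This second-order scheme makes no error at any step size.

The reason is that the stage leaves the trajectory, and its position records $h$. The field reads $h$ from its input and returns the slope that makes the step exact. The stages sweep out the tangent surface of the curve, which has a cuspidal edge along the curve itself [13]. The main task in general is to keep $G$ smooth at this edge.

### Perfect Models in a Latent Space

Encode $x$ by its monomials of degree at most $2p-1$, followed by some zeros. Theorem 1 then gives a smooth perfect model with $H=\infty$, for any smooth system and any compact set without equilibria. The set may have interior, and the dynamics may be chaotic.

The theorem needs one rank condition on the Butcher tableau. It holds for Midpoint, Heun, RK4, the 3/8 rule and Dormand–Prince. In contrast, no smooth Euler-Net is perfect on a periodic orbit, whatever the encoder (Theorem 3). For $p$-stage schemes of order $p$, which include all the integrators of [4], the answer is therefore complete: **perfect models exist for all such data if and only if $p\ge2$.**

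The linear obstruction of [4] survives at equilibria. No $C^1$ model is perfect on a neighborhood of an equilibrium that has a nonzero eigenvalue.

### Prototypical Systems without an Encoder

When the data lie on finitely many orbits, the original state space may already leave enough room. Theorem 2 gives perfect Midpoint-Nets and RK4-Nets, up to some step $H>0$, for the following systems from [4]. The hypotheses are checked in Supplementary Note 7.

| Data: finitely many periodic orbits of | Regularity of the perfect field |
|---|---|
| Harmonic oscillator | $C^1$ |
| Non-linear pendulum, amplitude at most $\pi/2$ | $C^1$ |
| Lotka–Volterra equations | $C^1$ |
| Cartesian pendulum, amplitude at most $\pi/2$ | $C^\infty$ |

In the three planar cases, no perfect Midpoint-Net is $C^2$.

For the Cartesian pendulum, [4, Supplementary Fig. 4] reports that trained models beat the same integrators applied to the true equations, over a range of $h$. Theorem 2 shows that, on such orbits, a model can remove the integration error entirely. We have not examined whether those trained networks use this mechanism.

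### Which Convergence Plots Can Occur

For a smooth model, $\mathrm{Error}(h)$ is within $O(h^p)$ of its limit. Among small smooth curves, this is the only restriction (Corollary 1).

For instance, a model can have zero training loss and zero error at every step size on a finite test grid, and still converge to the wrong solution. Another can have zero training loss and the correct limit, and still fail the grid test of [4, Algorithm 1] because of a bump in between. Extrapolating a plot to $h=0$ therefore requires quantitative bounds on the model.

### Extrapolation: The Cost of a Perfect Plot

A perfect Midpoint-Net of class $C^2$ must satisfy, along each data trajectory,
$$DG\,\dot x=\ddot x,\qquad DG\,\ddot x=-\tfrac13\dddot x,\qquad DG\,\dddot x=0 .$$
On a trajectory in $\mathbb R^3$ with nonzero torsion, these identities determine the Jacobian and make it nilpotent, whatever the true Jacobian is.

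If this trajectory is periodic, Liouville's formula shows that the Floquet multipliers of the model have product one. An attracting limit cycle of the true system then cannot be linearly attracting for the model. Here a flawless plot on the training orbit forces a wrong response to new initial conditions. This supports the advice in [4] to validate on separate trajectories.

## Conclusion

The $\Delta t^p$ bias of an ODE-Net is not imposed by the integrator alone. When the stages can leave the data, a smooth autonomous field can remove the bias at all step sizes simultaneously. Forward Euler has no such stage, so it differs from Midpoint and RK4 by more than its order.

These are existence results. They do not say which model gradient descent finds, or how large a network must be. We also leave open the classification of schemes with more stages than their order, and whether a perfect RK4-Net on a planar periodic orbit can be $C^\infty$ without an encoder.

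## Methods

### Runge–Kutta Schemes and Their Stages

Smooth means $C^\infty$, and $F$ is smooth with a complete flow. An explicit $s$-stage scheme $(A,b)$ of order $p$, with nodes $c_i=\sum_ja_{ij}$, is
$$Y_i=y+h\sum_{j<i}a_{ij}G(Y_j),\qquad \Psi^G_h(y)=y+h\sum_ib_iG(Y_i).$$
Define vectors $u_k\in\mathbb R^s$ by
$$e^{-c_iz}\Big(1+z\sum_ja_{ij}e^{c_jz}\Big)=1+\sum_{k\ge2}u_{k,i}\,z^k. \tag{1}$$
They measure how far the stages leave a trajectory at order $h^k$. With $\odot$ denoting the entrywise product, set $V_1=\{0\}$ and
$$V_k=\operatorname{span}\big\{u_k,\ AV_{k-1},\ V_j\odot V_{k-j}\ \ (2\le j\le k-2)\big\}.$$
All these spaces lie in $W=\{v\in\mathbb R^s:v_1=0\}$.

**Definition 2 (Resolving scheme).** A scheme of order $p\ge2$ is *resolving* if $b_sa_{s,s-1}\cdots a_{21}\ne0$ and $V_p=W$.

**Lemma 1.** *A resolving scheme has $V_k=W$ for all $k\ge p$. Every explicit scheme with $s=p\ge2$ is resolving. So is the six-stage, fifth-order formula of Dormand and Prince [14].*

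See Supplementary Note 1 for the proof.

### Existence of Perfect Models

**Theorem 1.** *Fix a resolving scheme of order $p$ and a dimension $m$. There is a polynomial encoder $X:\mathbb R^m\to\mathbb R^N$ with the following property. Let $F$ be any smooth field, and let $K$ be a compact set on which $F\neq0$. Let $\Phi_h(x)\in\mathbb R^m$ be smooth in $(x,h)$, with $\Phi_h=\varphi_h+O(h^{p+1})$. Then there is a smooth field $G$ on $\mathbb R^N$ such that*
$$\Psi_h^G(X(x))=X(\Phi_h(x))\qquad\text{for all }x\in K\text{ and all }h\ge0 .$$
*In particular, the choice $\Phi_h=\varphi_h$ gives a perfect model with $H=\infty$.*

For the next result, $x^{(j)}(\xi)$ denotes the $j$th time derivative of the trajectory through $\xi$.

**Theorem 2.** *Take the identity encoder, and either a two-stage scheme of order two or classical RK4. Let $F$ be tangent to an embedded submanifold $M\subset\mathbb R^m$, and let $K\subset M$ be compact.*

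*(a) If $x^{(2)}$ and $x^{(3)}$ are linearly independent modulo $TM$ at each point of $K$, then some smooth field is perfect on $K$ up to a positive step.*

*(b) If $x^{(2)}\notin TM$ at each point of $K$, then some $C^1$ field is perfect on $K$ up to a positive step.*

For a curve, (b) asks for nonzero curvature, and (a) also asks for nonzero torsion. The theorems are proved in Supplementary Notes 3 and 4, with tools from Supplementary Note 2.

For a trajectory $x(t)$ and a step $h=T/n$, let $\mathrm{Error}(h)$ be the Euclidean distance between $x(T)$ and the decoded result of $n$ steps from $X(x(0))$.

**Corollary 1.** *Fix a resolving scheme, a nonconstant trajectory and $T>0$. There is $\epsilon>0$ such that, for every smooth $E:[0,\infty)\to[0,\epsilon]$ with $E(h)=E(0)+O(h^p)$, some smooth latent model has $\mathrm{Error}(h)=E(h)$ for all $h=T/n$. If $E(\Delta t)=0$, its training loss on this trajectory over $[0,T]$ is zero.*

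**Corollary 2.** *Suppose that a $C^1$ field is perfect on a compact set $K$ up to step $H$. Let $0<H'<H$ and $T,\varepsilon>0$. There is a tanh network with one hidden layer, using the same encoder and scheme, whose error is at most $\varepsilon$ for all $h\le H'$ along every trajectory segment in $K$ of duration at most $T$.*

Both are proved in Supplementary Note 5. In Corollary 2 the whole plot becomes arbitrarily small, although $p$ and $\Delta t\le H'$ stay fixed.

### Obstructions

**Theorem 3.**

*(a) Suppose that the local error of the scheme is $Ch^{p+1}x^{(p+1)}+O(h^{p+2})$ for every smooth field, with a constant $C\ne0$. Then no smooth model, with any encoder, is perfect on a nonconstant periodic orbit. This applies to every scheme of order exactly one, and to some three-stage schemes of order two.*

*(b) If a $C^1$ model is perfect on a neighborhood of an equilibrium $x_*$, then $DF(x_*)$ is nilpotent.*

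*(c) Let $G\in C^2$ be perfect for Midpoint, with the identity encoder, on an open arc of a trajectory. Then $DG\,\dot x=\ddot x$, $DG\,\ddot x=-\dddot x/3$ and $DG\,\dddot x=0$ on the arc. Wherever $\dddot x\neq0$, the vectors $\dot x,\ddot x,\dddot x$ are linearly independent.*

See Supplementary Note 6 for the proof. By (c), the torsion hypothesis of Theorem 2(a) is necessary as well as sufficient for Midpoint on curves with $\dddot x\ne0$.

## References

1. R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
2. A. F. Queiruga, N. B. Erichson, D. Taylor, M. W. Mahoney. Continuous-in-depth neural networks. arXiv:2008.02389.
3. K. Ott, P. Katiyar, P. Hennig, M. Tiemann. ResNet after all? Neural ODEs and their numerical solution. arXiv:2007.15386.
4. A. S. Krishnapriyan, A. F. Queiruga, N. B. Erichson, M. W. Mahoney. Learning continuous models for continuous physics. arXiv:2202.08494.
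5. A. Zhu, P. Jin, B. Zhu, Y. Tang. On numerical integration in neural ordinary differential equations. *ICML*, 2022.
6. B.-Z. Lu, R. Tsai. Artifacts of numerical integration in learning dynamical systems. arXiv:2507.14491.
7. P. Chartier, E. Hairer, G. Vilmart. Numerical integrators based on modified differential equations. *Math. Comp.* 76, 2007.
8. J. Hu, D. Martín de Diego, J.-P. Ortega, M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835, Appendix A.1.
9. R. Meyer-Spasche. On difference schemes for quasilinear evolution problems. *Electron. Trans. Numer. Anal.* 27, 78–93, 2007.
10. H. J. Rivertz. On those ordinary differential equations that are solved exactly by the improved Euler method. *Arch. Math. (Brno)* 49, 29–34, 2013.
11. J. Kelly, J. Bettencourt, M. J. Johnson, D. Duvenaud. Learning differential equations that are easy to solve. *NeurIPS*, 2020.
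12. E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.
13. G. Ishikawa. Singularities of tangent varieties to curves and surfaces. *J. Singul.* 6, 2012.
14. J. R. Dormand, P. J. Prince. A family of embedded Runge–Kutta formulae. *J. Comput. Appl. Math.* 6, 1980.
15. M. Ghomi, S. Tabachnikov. Totally skew embeddings of manifolds. *Math. Z.* 258, 2008.
16. M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

## Supplementary Note 1: Resolving schemes

**Proof of Lemma 1.** Suppose that $b_sa_{s,s-1}\cdots a_{21}\neq0$. Then $A$ moves the first nonzero entry of a vector down one place, so $AW=\{v:v_1=v_2=0\}$. Equation (1) gives
$$u_{k,2}=(1-k)(-c_2)^k/k!\ne0\qquad(k\ge2).$$
Hence $AW+\mathbb Ru_{k+1}=W$, and $V_k=W$ implies $V_{k+1}=W$.

If $s=p$, the order conditions give $b_sa_{s,s-1}\cdots a_{21}=1/s!$. The vectors $u_p,Au_{p-1},\dots,A^{p-2}u_2$ belong to $V_p$, and their first nonzero entries are in places $2,3,\dots,s$. They form a basis of $W$.

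For Dormand–Prince, $a_{65}$ and $b_6$ are nonzero, and rows 2–5 of the tableau are
$$\begin{array}{c|cccc}
\frac15&\frac15\\[2pt]
\frac3{10}&\frac3{40}&\frac9{40}\\[2pt]
\frac45&\frac{44}{45}&-\frac{56}{15}&\frac{32}9\\[2pt]
\frac89&\frac{19372}{6561}&-\frac{25360}{2187}&\frac{64448}{6561}&-\frac{212}{729}
\end{array}$$
Ignore sixth entries for the moment, and write $e_i$ for the unit vectors. Rows 3–5 satisfy $Ac=c^2/2$ and $Ac^2=c^3/3$, with powers taken entrywise. Thus $u_2$ and $u_3$ are nonzero multiples of $e_2$, and $6u_4=Ac^3-c^4/4$ in entries 3–5.

The vectors $u_2\odot u_2$, $Au_3$ and $A^2u_2$ show that $V_4$ contains $e_2$, $Ae_2$ and $A^2e_2$. Their first nonzero entries are in places 2, 3 and 4. Entries 3, 4 and 5 of
$$6u_4+\tfrac1{1000}Ae_2+\tfrac1{20}A^2e_2$$
are $0$, $0$ and $3392/164025$. So $V_4$ projects onto all of entries 2–5. Since $Ae_6=0$, it follows that $AV_4=AW$, and therefore $V_5=W$. ∎

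## Supplementary Note 2: Reading the step size from a stage

Let $M$ be an embedded submanifold of a Euclidean space, carrying a tangent field $F$, and let $K\subset M$ be compact. Let $\pi$ be a smooth retraction of a neighborhood onto $M$, and let $G$ be a smooth extension of $F|_M$. We shrink $M$ around $K$ when needed.

Write $Y_i=Y_i(x,h)$ for the stages started at $x\in M$. A smooth function of $(x,h)$ is *flat* if it is $O(h^k)$ for every $k$.

A *detector of signature $(k,v)$*, where $v\in W$, is a smooth scalar function $P$ that vanishes on $M$ and satisfies
$$P(Y_i)=v_ih^k+O(h^{k+1})\qquad\text{for all }i.$$
Linear combinations act linearly on $v$ for fixed $k$. A product of detectors has signature $(k+k',v\odot v')$. A detector *isolates stage $i$* if $v_i>0$, and $P(Y_j)\le0$ for all $j\ne i$, all $x$ near $K$ and all small $h\ge0$.

We use Borel's lemma in the following standard form. Let $R_k$ be smooth on a common neighborhood of $M$, and vanish on $M$ to orders tending to infinity. Then there is a smooth *Borel sum* $R$ near $K$ such that $R-\sum_{k\le n}R_k$ vanishes on $M$ to an order tending to infinity with $n$. Note that a function vanishing on $M$ to order $n$ is $O(h^n)$ at every stage.

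**Lemma 2.** *Suppose that $x^{(2)},\dots,x^{(n)}$ are linearly independent modulo $TM$. Use tubular coordinates*
$$y=\pi(y)+\sum_{j=2}^nq_j(y)\,x^{(j)}(\pi(y))+w(y),$$
*where $w$ is orthogonal to $TM$ and to these derivatives. For $G=F\circ\pi$, the function $q_j$ is a detector of signature $(j,u_j)$.*

**Proof.** Assume that $\pi(Y_l)=\varphi_{c_lh}(x)+O(h^{n+1})$ for $l<i$. This holds for $l=1$. Then
$$Y_i=x+h\sum_la_{il}F(\varphi_{c_lh}(x))+O(h^{n+2}).$$
Expand the trajectory about $\xi=\varphi_{c_ih}(x)$. By (1),
$$Y_i=\xi+\sum_{j=2}^nu_{j,i}h^jx^{(j)}(\xi)+O(h^{n+1}).$$
Hence $\pi(Y_i)=\xi+O(h^{n+1})$ and $q_j(Y_i)=u_{j,i}h^j+O(h^{n+1})$, which completes the induction. ∎

**Lemma 3.** *Let $R$ be smooth, with $R(Y_i)=h^kr_i(x)+O(h^{k+1})$ for all $i$. Then the stages of $G+R$ are $Y_i+h^{k+1}\sum_ja_{ij}r_j+O(h^{k+2})$, and*
$$\Psi_h^{G+R}=\Psi_h^G+h^{k+1}\sum_ib_ir_i+O(h^{k+2}).$$

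**Proof.** If the new stage $\tilde Y_j$ equals $Y_j+O(h^{k+1})$, then $(G+R)(\tilde Y_j)=G(Y_j)+h^kr_j+O(h^{k+1})$. Substitute this into the scheme, one stage at a time. ∎

**Lemma 4.** *Let a detector $P$ of signature $(\ell,v)$ isolate stage $i$.*

*(a) For $x$ near $K$ and small $h>0$, the map $(x,h)\mapsto Y_i$ is an injective immersion. Its image misses $M$ and the images of the other stages.*

*(b) Let $r(x,h)=O(h^{\ell+1})$ be smooth. There is a $C^1$ function $R$ near $K$, equal to zero where $P\le0$, with $R(Y_i)=r$ for small $h\ge0$. If $r$ is flat, then $R$ is smooth.*

*(c) Suppose that $i=s$ and $b_s\neq0$. If $\Phi_h-\Psi_h^G$ is flat on $M$, then a smooth field with the same stages has step exactly $\Phi_h(x)$, for $x$ near $K$ and small $h\ge0$.*

**Proof.** The function $\sigma(x,h)=h\,(P(Y_i)/h^\ell)^{1/\ell}$ is smooth near $h=0$, and $\partial_h\sigma>0$ there. The map $(x,h)\mapsto(\pi(Y_i),\sigma)$ fixes $M\times\{0\}$, so it is a diffeomorphism near $K\times\{0\}$. For $h>0$ we have $\sigma=P(Y_i)^{1/\ell}$. Thus $(x,h)$ is a smooth function of $Y_i$. Together with the sign of $P$, this proves (a).

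For (b), write $r=\tilde r(\pi(Y_i),\sigma)$. The function $\tilde r$ vanishes at $\sigma=0$ to the same order as $r$ does at $h=0$. Set
$$R=\tilde r\big(\pi,\max(P,0)^{1/\ell}\big).$$
As $z\downarrow0$, the function $\tilde r(\xi,z^{1/\ell})$ and its first derivatives tend to zero. If $r$ is flat, all its derivatives do. This gives the stated regularity.

For (c), apply (b) to $r=(\Phi_h-\Psi_h^G)/(b_sh)$. The resulting $R$ vanishes at the earlier stages. So $G+R$ has the same stages as $G$, and its step is $\Psi_h^G+hb_sr=\Phi_h$. ∎

## Supplementary Note 3: Exactness at all step sizes

**Proof of Theorem 1.**

**Step 1: The encoder.** Put $n=2p-1\ge3$. Let $X(x)$ list the monomials of degrees $1,\dots,n$, with the linear ones first, and let $M=X(\{F\neq0\})$. We transport $K$, $F$ and $\Phi_h$ by $X$ and keep their names. Write $L=F\cdot\nabla$.

The hypothesis of Lemma 2 holds on $M$. Otherwise, at some $x$, there would be a relation
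$$\sum_{j=2}^J\alpha_jL^jf(x)=Df(x)\,w,\qquad \alpha_J\ne0,\quad 2\le J\le n,$$
valid for all polynomials $f$ of degree at most $n$. For $f(y)=(F(x)\cdot(y-x))^J$, it reads $\alpha_JJ!\,|F(x)|^{2J}=0$, a contradiction.

**Step 2: Detectors.** Start with $G=F\circ\pi$ and the detectors $q_2,\dots,q_n$. Given a detector $P$ of signature $(k,v)$, append a coordinate $\eta$ with equation $\dot\eta=P$, and append a zero to the encoder. This changes neither the flow on $M$ nor the old components of the stages. Moreover,
$$\eta(Y_i)=h\sum_ja_{ij}P(Y_j),$$
so $\eta$ is a detector of signature $(k+1,Av)$.

Do this for bases of $V_2,\dots,V_{n-1}$ in turn, and also take products and linear combinations. The number of new coordinates depends only on the scheme. We obtain a field $G_0$ with a detector of each signature $(k,v)$, for $k\le n$ and $v\in V_k$.

By Lemma 1, every $v\in W$ occurs for $p\le k<2p$. Let $\bar e=(0,1,\dots,1)$. Multiplying by powers of a detector of signature $(p,\bar e)$ gives detectors $P_{k,i}$ of signature $(k,e_i)$, for all $k\ge p$ and $i\ge2$. Each $P_{k,i}$ vanishes on $M$ to order at least $\lfloor k/p\rfloor$. Also, a detector of signature $(p,2e_i-\bar e)$ isolates stage $i$.

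**Step 3: Small steps.** Since the scheme has order $p$,
$$r=(\Phi_h-\Psi_h^{G_0})/(b_sh)=O(h^p).$$
We aim to add $r$ to the last slope and nothing to the others. For $k\ge p$, define recursively
$$R_k=\sum_{i\ge2}P_{k,i}\cdot(\rho_{k,i}\circ\pi),$$
where $\rho_{k,i}(x)$ is the coefficient of $h^k$ in $\delta_{is}r-\sum_{p\le l<k}R_l(Y_i)$. Here the $Y_i$ are always the stages of $G_0$. Each $R_k$ removes the order-$k$ discrepancy at every stage. A Borel sum $R$ therefore satisfies $R(Y_i)=\delta_{is}r$ up to flat terms.

By induction on $i$, the stages of $G_0+R$ differ from the $Y_i$ by flat terms. Its step then differs from $\Phi_h$ by a flat term, and all signatures are unchanged. Lemma 4(c) gives a smooth field $G_1$ near $K$, and $h_0>0$, such that
$$\Psi_h^{G_1}=\Phi_h\quad\text{on }K\times[0,h_0].$$
From now on, $Y_i$ denotes the stages of $G_1$. By Lemma 4(a), after reducing $h_0$, the maps $Y_2,\dots,Y_s$ are injective immersions on $K\times(0,h_0]$. Their images are pairwise disjoint and miss $M$.

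**Step 4: The second stage for large steps.** The second stage is forced to be
$$Y_2(x,h)=X(x)+\tau\,LX(x),\qquad \tau=c_2h .$$
We claim that this map is proper and injective on $K\times[0,\infty)$, and an immersion for $h>0$. This is a weak form of the total skewness studied in [15].

Properness holds because $LX\ne0$ on $K$. If $Y_2(x,h)=Y_2(x',h')$, then
$$f(x)+\tau Lf(x)=f(x')+\tau'Lf(x')$$
for every cubic polynomial $f$. If $x\ne x'$, a cubic with different values and zero gradients at these two points contradicts this. So $x=x'$, and then $h=h'$.

If $(w,\sigma)$ lies in the kernel of the derivative with respect to $(x,\tau)$, then $Df\,w+\tau D(Lf)\,w+\sigma Lf=0$ at $x$ for every quadratic $f$. Quadratics with zero gradient at $x$ give $\tau D^2f(w,F)=0$ for every Hessian. For $\tau\neq0$ this forces $w=0$, and then $\sigma=0$. The claim follows.

**Step 5: The other stages for large steps.** The set $Y_2(K\times[h_0,\infty))$ is closed and misses $K$. Choose $h_1\in(0,h_0)$ so small that it also misses $Y_i(K\times[0,h_1])$ for all $i\ge3$.

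Choose a diffeomorphism $\lambda:[0,\infty)\to[0,h_0)$ equal to the identity on $[0,h_1]$. Choose a smooth $\chi$ that is zero on $[0,h_1]$, positive afterwards, and tends to infinity. Append one last zero to the encoder, and prescribe new stages
$$Z_1=(X,0),\qquad Z_2=(Y_2,0),\qquad Z_i=\big(Y_i(x,\lambda(h)),\chi(h)\big)\quad(3\le i\le s).$$
Each $Z_i$ with $i\ge2$ is proper and injective on $K\times[0,\infty)$, and an immersion for $h>0$.

Their images meet only in $K$. For two indices at least 3, this follows from Step 3. If $Z_i(x,h)=Z_2(x',h')$ with $i\ge3$, then $\chi(h)=0$, so $h\le h_1$. The choice of $h_1$ gives $h'<h_0$, and Step 3 applies again.

Set $Z_{s+1}=(\Phi_h,0)$, $a_{s+1,j}=b_j$ and $g_1=(LX,0)$. Since every $a_{i+1,i}$ is nonzero, the triangular system
$$Z_{i+1}=Z_1+h\sum_{j\le i}a_{i+1,j}\,g_j,\qquad 2\le i\le s, \tag{2}$$
determines slopes $g_2,\dots,g_s$ that are smooth for $h>0$. For $h\le h_1$, uniqueness gives $g_i=(G_1(Y_i),0)$.

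**Step 6: Gluing.** Prescribe $G(Z_i(x,h))=g_i(x,h)$ for $h>0$, and $G=g_1$ on $K$. This is consistent on the closed set $\Sigma=\bigcup_iZ_i(K\times[0,\infty))$.

These values extend smoothly near each point of $\Sigma$. Near $K$, properness shows that only parameters $h\le h_1$ occur, so $(G_1,0)$ is an extension. Near any other point, $\Sigma$ lies in the image of a single $Z_i$, which is a homeomorphism onto its image. There we compose $g_i$ with a smooth local left inverse of the immersion $Z_i$.

A partition of unity now gives a smooth field $G$ on $\mathbb R^N$ with the prescribed values. By (2), its stages are the $Z_i$ and its step is $Z_{s+1}$, for all $x\in K$ and $h\ge0$. ∎

## Supplementary Note 4: Exactness without an encoder

It suffices to construct $G$ near $K$, and then to multiply by a cutoff and reduce $H$.

**Proof of Theorem 2(a).** Start from $G=F\circ\pi$ and Lemma 2 with $n=3$. We first show that, for every $k\ge p$, some monomial $q_2^\alpha q_3^\beta$ with $2\alpha+3\beta=k$ has a signature $(k,v)$ with $b\cdot v\neq0$.

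For a two-stage scheme any such monomial works, since $b_2$, $u_{2,2}$ and $u_{3,2}$ are nonzero. For RK4,
$$6b=(1,2,2,1),\qquad 8u_2=(0,-1,1,0),\qquad 48u_3=(0,2,-1,-2).$$
For the monomial $(8q_2)^\alpha(48q_3)^\beta$, the values of $6\,b\cdot v$ are as follows.

| $k$ | $(\alpha,\beta)$ | $6\,b\cdot v$ |
|---|---|---|
| $4$ | $(2,0)$ | $4$ |
| $6$ | $(0,2)$ | $14$ |
| odd, at least $5$ | $((k-3)/2,\,1)$ | $4(-1)^\alpha-2$ |
| even, at least $8$ | $((k-6)/2,\,2)$ | $8(-1)^\alpha+2$ |

None of them is zero.

Suppose that the current local error is $O(h^{k+1})$. By Lemma 3, adding $q_2^\alpha q_3^\beta\cdot(\rho_k\circ\pi)$, for a suitable smooth vector-valued $\rho_k$, makes it $O(h^{k+2})$. The signatures of $q_2$ and $q_3$ are unchanged. Indeed, in a two-stage scheme the stages do not move, and in RK4 they move by $O(h^5)$. We may therefore continue through all $k\ge p$. A Borel sum of the corrections gives a field with flat local error.

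For a two-stage scheme, $-q_2$ isolates the last stage. For RK4, the detector $(48q_3)^4-17(8q_2)^6$ does so, because its signature is $(12,(0,-1,-16,16))$. Lemma 4(c) completes the proof. ∎

**Proof of Theorem 2(b).** Use Lemma 2 with $n=2$.

For a two-stage scheme, one correction $q_2\cdot(\rho\circ\pi)$ makes the local error $O(h^4)$. Apply Lemma 4(b) with $P=-q_2$ and $r=(\varphi_h-\Psi_h^G)/(b_2h)=O(h^3)$. Then $G+R$ is $C^1$ and perfect.

For RK4, take $G=F\circ\pi+\kappa\,q_2\cdot(x^{(2)}\circ\pi)$ with a constant $\kappa$. Lemmas 2 and 3 give
$$q_2(Y_2)=-\tfrac18h^2+O(h^3),\qquad q_2(Y_3)=\tfrac18h^2+O(h^3),\qquad q_2(Y_4)=\big(a(x)+\tfrac\kappa8\big)h^3+O(h^4),$$
where $a$ does not depend on $\kappa$. Choose $\kappa$ so that $a+\kappa/8>0$ on $K$. Then $-q_2$ isolates stage 2.

Now add a free vector $r$ to the second slope, and recompute the later stages with $G$. The weighted sum of the slopes is smooth in $(x,h,r)$. At $h=0$, its derivative in $r$ is $\frac13I$. At $r=0$, it equals $(\varphi_h(x)-x)/h+O(h^4)$. The implicit function theorem gives a smooth $r(x,h)=O(h^4)$ that makes the step exact.

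This change moves $Y_3$ and $Y_4$ by $O(h^5)$, so they remain in $\{q_2\ge0\}$. The $C^1$ function $R$ of Lemma 4(b) equals $r$ at $Y_2$ and vanishes on $\{q_2\ge0\}$. Hence $G+R$ is perfect. ∎

## Supplementary Note 5: Convergence plots and networks

**Proof of Corollary 1.** Since $\dot x(T)\neq0$, for small $\theta\ge0$ we have
$$\|x(T+T\theta)-x(T)\|=\theta\,\psi(\theta),$$
with $\psi$ smooth and positive. This function has a smooth inverse from some interval $[0,\epsilon]$ into $[0,1]$. Let $\theta(h)$ be the image of $E(h)$ under the inverse. Then $\theta(h)=\theta(0)+O(h^p)$.

The family $\Phi_h=\varphi_{h(1+\theta(h))}$ agrees with the flow of $(1+\theta(0))F$ up to $O(h^{p+1})$. Apply Theorem 1 to this field, with $K=x([0,2T])$. After $n=T/h$ steps, the decoded state is $x(T+T\theta(h))$, whose error is $E(h)$. If $E(\Delta t)=0$, then $\Phi_{\Delta t}=\varphi_{\Delta t}$. ∎

**Proof of Corollary 2.** The stages of the perfect field $G$, for $x\in K$ and $0\le h\le H'$, form a compact set. Let $B$ be a closed ball containing its unit neighborhood. Tanh networks with one hidden layer are dense in the continuous functions on $B$ [16]. Choose one within $\delta$ of $G$ on $B$.

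Let $d_j$ be its latent error after $j$ steps. Since $G$ is Lipschitz on $B$, as long as the stages stay in $B$, their errors are at most $C(d_j+\delta)$, and
$$d_{j+1}\le(1+Ch)\,d_j+Ch\delta .$$
The constant $C$ is independent of $\delta$ and of $h\le H'$. Thus $d_j\le(e^{CT}-1)\delta$ for $jh\le T$. For small $\delta$, this keeps all stages in $B$ and gives $d_j\le\varepsilon$. ∎

## Supplementary Note 6: Obstructions

**Proof of Theorem 3.** Differentiating Definition 1 at $h=0$ gives $G\circ X=DX\,F$ on $K$. So encoded trajectories in $K$ are trajectories of $G$.

(a) The encoded trajectory has vanishing derivative of order $p+1$. It is therefore a polynomial in $t$, and a periodic polynomial is constant.

A scheme of order exactly one has local error $(b\cdot c-\frac12)h^2\ddot x+O(h^3)$, with $b\cdot c\neq\frac12$. For a second-order example, take $a_{21}=1$, $a_{31}=a_{32}=\frac12$ and $b=(\frac12,0,\frac12)$. Then $Y_3=x(h)+O(h^3)$. The step is thus the trapezoidal quadrature of $\dot x$ up to $O(h^4)$, and its local error is $h^3\dddot x/12+O(h^4)$.

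(b) Let $J=DF(x_*)$, and let $Q$ be the stability polynomial of the scheme. Differentiating $G\circ X=DX\,F$ at $x_*$ gives $DG\,DX=DX\,J$. Differentiating Definition 1 in $x$ at $x_*$ then gives $DX\,Q(hJ)=DX\,e^{hJ}$. Since $DX$ is injective, every eigenvalue $\mu$ of $J$ satisfies $Q(h\mu)=e^{h\mu}$ on an interval of $h$. This forces $\mu=0$.

(c) The first identity is the time derivative of $G(x(t))=\dot x(t)$. For the others, take a step of size $2\tau$ from $x(t-\tau)$. Its internal stage is
$$Y=x(t-\tau)+\tau\dot x(t-\tau)=x-\tfrac12\tau^2\ddot x+\tfrac13\tau^3\dddot x+O(\tau^4),$$
where the right side is evaluated at $t$. Exactness means that
$$G(Y)=\frac{x(t+\tau)-x(t-\tau)}{2\tau}=\dot x+\tfrac16\tau^2\dddot x+O(\tau^4).$$
Since $G\in C^2$, we also have $G(Y)=\dot x+DG\,(Y-x)+O(\tau^4)$. Comparing the coefficients of $\tau^2$ and $\tau^3$ gives the two remaining identities.

If $\dddot x\ne0$, then $(DG)^2\dot x\neq0$ and $(DG)^3\dot x=0$. The vectors $\dot x$, $DG\,\dot x$ and $(DG)^2\dot x$ then form a Jordan chain, so they are linearly independent. ∎

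## Supplementary Note 7: The prototypical systems

Finitely many periodic orbits form a compact one-dimensional submanifold. We take it as both $M$ and $K$.

**Planar systems.** The orbits of the harmonic oscillator are circles. The periodic Lotka–Volterra orbits are regular level curves of a first integral with positive definite Hessian. Both families therefore have nonzero curvature. For the pendulum, $x=(\theta,\omega)$ with $\dot\theta=\omega$ and $\dot\omega=-\sin\theta$, and
$$\det(\dot x,\ddot x)=-(\omega^2\cos\theta+\sin^2\theta).$$
This is nonzero on swings of amplitude at most $\pi/2$. So Theorem 2(b) applies in all three cases.

A nonconstant periodic orbit has $\dddot x\ne0$ somewhere, and three vectors in the plane are dependent. By Theorem 3(c), no perfect Midpoint-Net is $C^2$.

**Cartesian pendulum.** Here $x=(\gamma,\dot\gamma)$ with $\gamma=(\sin\theta,-\cos\theta)$. Put $\nu_j=\gamma\cdot\gamma^{(j)}$, so that $\nu_1=0$, $\nu_2=-\omega^2$ and $\nu_3=-3\omega\dot\omega$. The linear map
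$$(a,a')\mapsto(\gamma\cdot a,\ \dot\gamma\cdot a+\gamma\cdot a')$$
sends $x^{(j)}$ to $(\nu_j,\dot\nu_j)$. It annihilates $\dot x$, and
$$\nu_2\dot\nu_3-\nu_3\dot\nu_2=-3\omega^2(\omega^2\cos\theta+\sin^2\theta).$$
Hence $\dot x,\ddot x,\dddot x$ are independent when $\omega\neq0$ and $|\theta|\le\pi/2$.

At a turning point, $\dot\gamma=\dddot\gamma=0$ by time reversal. The three vectors are then $(0,\ddot\gamma)$, $(\ddot\gamma,0)$ and $(0,\gamma^{(4)})$. They are independent, because $\ddot\gamma\neq0$, $\gamma\cdot\ddot\gamma=0$ and $\gamma\cdot\gamma^{(4)}=-3\dot\omega^2\ne0$. So Theorem 2(a) applies.
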